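# Grouping Label Proportions Around a Class Prior: A Threshold at Depth (log C)/C

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier is trained on bags of instances annotated only with class frequencies. Zhang, Wang and Scott reduce LLP with $C$ classes to learning with label noise. They assume that the bags are split into groups of $C$ whose label proportions surround the class prior. We ask which priors allow such a split. When many proportions are drawn from a log-concave distribution, every prior of halfspace depth at least $K(\log C)/C$ does, where $K$ is a universal constant. For uniformly distributed proportions this condition is also necessary, up to a constant factor and for every prior, and it reduces to a closed formula. The proof rests on a fact of separate interest: $O(\log d)$ copies of any centered log-concave vector in $\mathbb R^d$ can be coupled to sum exactly to zero with high probability.

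## 1 Introduction

In *learning from label proportions* (LLP), training instances arrive in bags, and the only supervision is the fraction of each class in each bag. The goal is still to classify individual instances.

Zhang, Wang and Scott [1] gave a multiclass method with performance guarantees, called LLPFC. It builds on a binary reduction [2] and on the forward correction loss [3]. With $C$ classes and $NC$ bags, it forms $N$ groups of $C$ bags and treats each group as a label noise problem. The guarantees require the class prior $\sigma$ to lie inside the simplex spanned by the proportions of *every* group [1, Assumption 14].

LLPFC chooses its groups at random. For i.i.d. proportions with a density, a random partition meets the requirement with probability at most $2^{-(C-1)N}$, by the Wagner–Welzl inequality [4]. Zhang et al. use heuristics when the requirement fails, and they list better grouping as future work. This leaves a more basic question: *for which priors does any suitable partition exist?*

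We answer it in the limit of many bags. Each halfspace containing $\sigma$ must contain a bag from every group, so the halfspace depth of $\sigma$ must be at least $1/C$. We show that depth of order $(\log C)/C$ suffices for every log-concave distribution of proportions. For the uniform distribution, which is the one used in the experiments of [1], this order is also necessary. There the threshold is

$$\frac{\prod_{c=1}^C C\sigma(c)}{1+\|C\sigma-\mathbf 1\|_2}\;\asymp\;\frac{\log C}{C}.$$

The main difficulty is that a group has no spare member. In dimension $d=C-1$ it takes $C$ points to surround $\sigma$, and every bag must be used. We show that $O(\log C)$ well-chosen members can do almost all of the work, which leaves the other places free for the remaining bags.

**Additional related work:** Partitions into simplices around a given point go back to Birch [5] and Tverberg [6]. In the plane they are governed by halfspace depth, but in higher dimensions they are not [7]. The general bound that we know of for a prescribed point of depth $D$ is the greedy one [8], which gives about $DNC/(C-1)$ disjoint simplices. Since $D\le 1/2$, this falls short of $N$ for every $C\ge3$. Stochastic Tverberg theorems [9] concern randomly chosen parts, which must be larger than $C$.

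Couplings with a constant sum are studied under the name *complete mixability* [10]. That notion demands a constant sum almost surely, which is impossible for the exponential distribution. We allow a small probability of failure. The results closest to our coupling theorem are the representations of subgaussian vectors as sums of dependent Gaussians [11, 12], and the Gaussian comparison of Brazitikos [13] for sums of independent log-concave vectors. Our summands must have a prescribed non-Gaussian law and must cancel exactly.

**Contributions and Outline:** Section 2 formalizes the grouping assumption. Section 3 proves the coupling theorem, with the optimal order for the number of summands. Section 4 turns couplings into partitions that use every bag. Section 5 establishes the threshold and its consequence for the excess risk of LLPFC. Proofs are in the appendices.

## 2 The Grouping Assumption and Halfspace Depth

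Let $C\ge3$ and $d=C-1$. Let $\Delta^C$ be the probability simplex, and let $\sigma\in\Delta^C$ have positive entries. The label proportions $\gamma_1,\gamma_2,\dots$ governing the bags are i.i.d. with law $\mu$. Densities, balls, halfspaces and interiors all refer to the affine hull of $\Delta^C$. We always assume that $\mu$ has a density, and call $\mu$ *log-concave* if its density is. Dirichlet distributions with all parameters at least $1$ are examples.

**Definition 1.** A group of $C$ proportions is **valid** if $\sigma$ lies in the interior of its convex hull. A partition of $\gamma_1,\dots,\gamma_{NC}$ into $N$ such groups is a **valid partition**. The prior $\sigma$ is **admissible** for $\mu$ if, almost surely, a valid partition exists for all large $N$. It is **inadmissible** if, almost surely, one exists for only finitely many $N$.

Assumption 14 of [1] says exactly that the partition is valid. In a valid group, $\sigma=\sum_j\alpha(j)\gamma_j$ for unique positive weights $\alpha$. The group's noise transition matrix is $T(j,c)=\alpha(j)\gamma_j(c)/\sigma(c)$, which is column-stochastic and invertible.

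**Definition 2.** The **halfspace depth** of $\sigma$ is
$$D_\mu(\sigma)=\inf\{\mu(H): H\text{ is a closed halfspace containing }\sigma\}.$$

The next lemma makes $\sigma$ the mean of a log-concave piece of $\mu$. It is a form of the standard comparison between halfspace depth and zonoid depth [14].

**Lemma 3.** *Let $\mu$ be log-concave and $D=D_\mu(\sigma)>0$. There is an affine function $\phi$ with $\phi(\sigma)=1$ such that, for $H=\{\phi>0\}$, the measure $\mu(\cdot\mid H)$ has mean $\sigma$ and*
$$D\le\mu(H)=\int\phi_+\,d\mu\le eD.$$

## 3 Cancellation of Log-Concave Vectors

This section does not depend on LLP.

**Theorem 4.** *There is a universal constant $K_0$ with the following property. Let $\nu$ be a log-concave distribution on $\mathbb R^d$ with mean zero, and let $0<\varepsilon\le1/2$. For some $n\le K_0\log(d/\varepsilon)$ there are random vectors $X_1,\dots,X_n$, each with law $\nu$, such that*
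$$\mathbb P(X_1+\dots+X_n=0)\ge1-\varepsilon .$$

The order is optimal. Let $\nu$ have independent centered standard exponential coordinates. If the sum vanishes, every coordinate of $X_1$ is at most $n-1$. Hence $(1-e^{-n})^d\ge1-\varepsilon$, which forces $n\ge\log(d/2\varepsilon)$.

The proof splits each $X_i$ into a posterior mean, given a noisy observation, and a residual. The posterior means of one batch add up to nearly a sum of two Gaussians. The residuals of a second batch can be steered to add up to the negative of that sum. The two batches do this for each other.

We use the recent proof of the Kannan–Lovász–Simonovits conjecture [15, Theorem 1.1]; see also [16]. It states that there is a universal $\kappa$ such that
$$\operatorname{Var}_\nu f\le\kappa\int|\nabla f|^2\,d\nu\tag{1}$$
for every log-concave $\nu$ with identity covariance and every locally Lipschitz $f\in L^2(\nu)$. Our argument gives $n=O(\kappa^3\log(\kappa d/\varepsilon))$. Klartag's earlier bound $\kappa=O(\log d)$ [17] would therefore give Theorem 7 below with $\log^4C$ in place of $\log C$.

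## 4 From Couplings to Partitions

We first define the population version of a partition. It allows degenerate groups.

**Definition 5.** A finite measure $\lambda$ is **groupable** if it is the sum of the $C$ marginals of a finite measure on
$$\{(x_1,\dots,x_C):\sigma\in\operatorname{conv}(x_1,\dots,x_C)\}.$$

A sample from a groupable measure can be partitioned up to a small remainder. A little mass near $\sigma$ is enough to absorb that remainder.

**Theorem 6.** *Suppose $\mu=\beta U+\lambda$, where $0<\beta<1$, $U$ is the uniform distribution on a ball centered at $\sigma$, and $\lambda$ is groupable. Then $\sigma$ is admissible. Moreover, there is a $B<\infty$, independent of $N$, such that the partitions can be chosen with $\|T_i^{-1}\|_1\le B$ for at least $\beta N/4$ of the groups $i$.*

The restriction $C\ge3$ matters. With two classes, exactly $N$ bags must fall on each side of $\sigma$, and the probability of this tends to zero.

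## 5 Admissible Priors for LLPFC

### 5.1 Log-Concave Label Proportions

**Theorem 7.** *There is a universal constant $K$ such that, for every $C\ge3$ and every log-concave $\mu$, each prior with*
$$D_\mu(\sigma)\ge K\,\frac{\log C}{C}$$
*is admissible.*

The mean of a log-concave distribution has depth at least $1/e$. So once $C$ exceeds a universal constant, the mean label proportion is always admissible.

Depth alone does not give such a conclusion.

**Proposition 8.** *For every $C\ge3$, every $\sigma$ and every $\varepsilon>0$, there is a $\mu$ with a density such that $D_\mu(\sigma)\ge\frac12(1-\frac1C)-\varepsilon$ and $\sigma$ is inadmissible.*

### 5.2 Uniform Label Proportions

For the uniform distribution, Theorem 7 is sharp at every prior. Define
$$\Psi(\sigma)=\frac{\prod_{c=1}^C C\sigma(c)}{1+\|C\sigma-\mathbf 1\|_2}.$$

**Theorem 9.** *Let $\mu$ be uniform on $\Delta^C$. Then $D_\mu(\sigma)/\Psi(\sigma)$ lies between two positive universal constants. Furthermore, there are universal $0<c_1<K_1$ such that, for all $C\ge3$ and all $\sigma$:*

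1. *if $\Psi(\sigma)\ge K_1(\log C)/C$, then $\sigma$ is admissible;*
2. *if $\Psi(\sigma)\le c_1(\log C)/C$, then $\sigma$ is inadmissible.*

For example, give one class the prior $x/C$ and share the rest equally. Then $\Psi\asymp x$ for $x\le1$, and $\Psi\asymp e^{-x}$ for $1\le x\le\sqrt C$. For large $C$, the prior of that class can therefore range from order $(\log C)/C^2$ up to $(\log C-\log\log C+O(1))/C$.

Our constants are large, so the sufficient conditions above say nothing for small $C$. For balanced classes, symmetry covers every $C\geq 3$.

**Proposition 10.** *Let $\sigma=\mathbf 1/C$. If $\mu$ is invariant under the cyclic shift of the classes and its density is bounded below near $\sigma$, then $\sigma$ is admissible. In particular, this holds for the uniform distribution.*

### 5.3 Excess Risk

Our construction uses nearly degenerate groups, whose transition matrices are badly conditioned. The excess risk bound of [1] nevertheless holds uniformly in $N$. Let $\mathcal E(f)$ be the excess $0$-$1$ risk of $f$ under the clean distribution. Let $\mathcal E_i(f)$ be its excess risk for the forward corrected log loss of group $i$, under that group's noisy distribution.

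**Corollary 11.** *In the setting of Theorem 7 or Proposition 10, there is a constant $B'=B'(\mu,\sigma)$ with the following property. Almost surely, for all large $N$, some valid partition satisfies*
$$\mathcal E(f)\le B'\Big(\frac1N\sum_{i=1}^N\mathcal E_i(f)\Big)^{1/2}\qquad\text{for all }f.$$

## 6 Conclusions and Future Work

For log-concave label proportions, the grouping assumption of LLPFC can be met down to depth of order $(\log C)/C$. For uniform proportions it cannot be met below that order. The negative result concerns the assumption and not learnability, since one may train with an admissible prior and then reweight the learned posterior.

Our results concern the true proportions and are asymptotic in $N$. The proofs give no useful bound on the number of bags and no efficient algorithm. Both questions remain open, as does the sharp constant in Theorem 9.

## References

[1] J. Zhang, Y. Wang, C. Scott. Learning from label proportions by learning with label noise. *NeurIPS*, 2022.

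[2] C. Scott, J. Zhang. Learning from label proportions: a mutual contamination framework. *NeurIPS*, 2020.

[3] G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: a loss correction approach. *CVPR*, 2017.

[4] U. Wagner, E. Welzl. A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.*, 2001.

[5] B. J. Birch. On 3N points in a plane. *Proc. Cambridge Philos. Soc.*, 1959.

[6] H. Tverberg. A generalization of Radon's theorem. *J. London Math. Soc.*, 1966.

[7] D. Avis. The m-core properly contains the m-divisible points in space. *Pattern Recognit. Lett.*, 1993.

[8] N. Amenta, M. Bern, D. Eppstein, S.-H. Teng. Regression depth and center points. *Discrete Comput. Geom.*, 2000.

[9] J. De Loera, T. Hogan. Stochastic Tverberg theorems and their applications in multi-class logistic regression, data separability, and centerpoints of data. arXiv:1907.09698.

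[10] R. Wang. Current open questions in complete mixability. *Probab. Surv.*, 2015.

[11] A. Song. Sum of Gaussian vectors and large sets. arXiv:2602.22342.

[12] D. Hua, A. Song, S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.

[13] S. Brazitikos. A quantitative reverse Hargé inequality and applications in convex geometry. arXiv:2612.43060.

[14] G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.

[15] P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

[16] K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.

[17] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*, 2023.

[18] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

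[19] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.

[20] B. Klartag, J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] E. Meckes, M. Meckes. On the equivalence of modes of convergence for log-concave measures. arXiv:1312.3094.

[23] R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[24] P. Keevash, R. Mycroft. A geometric theory for hypergraph matching. *Mem. Amer. Math. Soc.*, 2015.

## A Proofs of Results from Sections 2 and 3

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_{L^2}=(\mathbb E|X|^2)^{1/2}$. *Isotropic* means mean zero and identity covariance. Besides (1), we use the following known facts.

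* **(F1)** [18, Section 5] A log-concave distribution gives mass at least $1/e$ to every halfspace containing its mean. A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$. An isotropic log-concave density on $\mathbb R^2$ is bounded below by a universal constant on the centered disc of radius $1/9$.
* **(F2)** [21, Theorem 1.1] Let $M_1,\dots,M_k$ be independent $d\times d$ matrices with $0\preceq M_i\preceq I$ and $\mathbb EM_i\succeq pI$. Then $\frac1k\sum_iM_i\succeq\frac p2I$ with probability at least $1-de^{-pk/8}$.
* **(F3)** (Eldan and Klartag; see [22, Lemma 9].) Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $G$ be an independent standard Gaussian. The total variation distance between the laws of $X$ and $X+rG$ is $O(dr)$.

### A.1 Proof of Lemma 3

Take $\sigma$ as the origin, and let $X\sim\mu$. The convex function $F(u)=\mathbb E(1+\langle u,X\rangle)_+$ is differentiable because $\mu$ has a density. It tends to infinity with $|u|$ because $D>0$. Let $u$ be a minimizer and set $\phi=1+\langle u,\cdot\rangle$.

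Then $0=\nabla F(u)=\mathbb E[X\mathbb 1_H]$, and so $\int\phi_+\,d\mu=\mu(H)$. The set $H$ contains a closed halfspace through the origin, so $\mu(H)\ge D$. Applying (F1) to $\mu(\cdot\mid H)$ gives $D\ge\mu(H)/e$. ∎

### A.2 Proof of Theorem 4

After a linear map, $\nu$ is isotropic. Take $\kappa$ in (1) to be a positive integer. For an integer $k\geq1$ to be chosen later, set
$$b=\frac1{16\kappa},\qquad m=128\kappa^2,\qquad \ell=2mk,\qquad L=m\sqrt{bk}.$$
These choices give $L^2=4\kappa\ell$ and $b(m-1)\ge1$.

We recall the standard properties of Eldan's stochastic localization [19, 20]. Let $X\sim\nu$ and $\theta_t=tX+W_t$, where $W$ is an independent Brownian motion. Let $a_t(\theta)$ and $A_t(\theta)$ be the mean and covariance of $X$ given $\theta_t=\theta$. These are smooth functions, and $\nabla a_t=A_t\preceq I/t$. For a Brownian motion $B$,
$$d\theta_t=a_t(\theta_t)\,dt+dB_t,\qquad d\big(a_t(\theta_t)\big)=A_t(\theta_t)\,dB_t.\tag{2}$$
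Also $a_t(\theta_t)\to X$ in $L^2$ as $t\to\infty$. Write $Y=\theta_1$ and $a=a_1$.

The first lemma steers the residuals.

**Lemma 12.** *There are random vectors $(X_i,Y_i)_{i\le mk}$ and $Z$ such that each $X_i$ has law $\nu$, the $Y_i$ are independent copies of $Y$, the vector $Z$ is standard Gaussian and independent of $(Y_i)_i$, and*
$$\Big\|\sum_i\big(X_i-a(Y_i)\big)-LZ\Big\|_{L^2}\le2md\sqrt k\,e^{-bk/4}.$$

*Proof.* Fix $t\ge1$ and a unit vector $v$. Comparison with the best linear predictor gives $\operatorname{Var}\langle v,a_t(\theta_t)\rangle\ge t/(1+t)$. Poincaré constants are subadditive under independent sums, so that of $\theta_t$ is at most $\kappa t^2+t$. Therefore
$$\mathbb E|A_t(\theta_t)v|^2\ge\frac1{(1+t)(1+\kappa t)}\ge\frac{4b}{t^2}.\tag{3}$$

We run $mk$ copies $\theta^{g,i}$ of (2) on $[1,\infty)$, arranged in rows $g\le m$ of length $k$ and started from independent copies of $Y$. Their driving noises will be independent within each row and correlated across rows.

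Define the following functions of the time and the current state:
$$R_g=\frac t{\sqrt k}\big[A_t(\theta^{g,1})\ \cdots\ A_t(\theta^{g,k})\big]\in\mathbb R^{d\times dk},\qquad \Sigma_g=R_gR_g^\top\preceq I.$$
Obtain $\tilde\Sigma_g$ from $\Sigma_g$ by raising every eigenvalue below $2b$ to $2b$. Put
$$F_g=\tilde\Sigma_g-bI,\qquad \bar F=\frac1m\sum_gF_g,\qquad V_g=\frac m{m-2}\Big(F_g-\frac{\bar F}{m-1}\Big).$$
Since $bI\preceq F_g\preceq I$, we have $V_g\succeq0$. Also $\sum_gV_g=m^2\bar F/(m-1)$.

Take independent standard Brownian motions $\zeta_0,\dots,\zeta_m$ in $\mathbb R^d$ and $B'_1,\dots,B'_m$ in $\mathbb R^{dk}$. Drive row $g$ by the process $B_g$ defined through
$$d\xi_g=V_g^{1/2}d\zeta_g-\frac1m\sum_{h=1}^mV_h^{1/2}d\zeta_h+\sqrt b\,d\zeta_0,$$
$$dB_g=R_g^\top\tilde\Sigma_g^{-1}d\xi_g+\big(I-R_g^\top\tilde\Sigma_g^{-1}R_g\big)^{1/2}dB'_g .$$
The square root exists because $\Sigma_g\preceq\tilde\Sigma_g$. The resulting system has continuous coefficients of at most linear growth, so it has a global weak solution by Skorokhod's existence theorem.

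The covariance rate of $\xi_g$ is
$$\Big(1-\frac2m\Big)V_g+\frac1{m^2}\sum_hV_h+bI=\tilde\Sigma_g.$$
The covariance rate of $B_g$ is therefore $I$, and $B_g$ is a standard Brownian motion by Lévy's theorem. The drift in (2) is Lipschitz, so each row consists of $k$ independent copies of $(\theta_t)_{t\ge1}$. In particular, $X_{g,i}=\lim_t a_t(\theta^{g,i}_t)$ has law $\nu$. By (3) and (F2), for each $t\ge1$,
$$\mathbb P(\Sigma_g\ne\tilde\Sigma_g\text{ at time }t)\le de^{-bk/2}.\tag{4}$$

Let $Y_{g,i}=\theta_1^{g,i}$ and $Z=\int_1^\infty t^{-1}d\zeta_0$. Then $Z$ is standard Gaussian and independent of the initial values. Since $\sum_gd\xi_g=m\sqrt b\,d\zeta_0$, equation (2) gives
$$\sum_{g,i}\big(X_{g,i}-a(Y_{g,i})\big)-LZ=\sqrt k\sum_g\int_1^\infty\frac{R_g\,dB_g-d\xi_g}{t}.$$
When $\Sigma_g=\tilde\Sigma_g$, the matrix $R_g^\top\tilde\Sigma_g^{-1}R_g$ is the projection onto the row space of $R_g$, and so $R_g\,dB_g=d\xi_g$. Otherwise, the covariance rate of the difference has trace at most $4d$. By Itô's isometry and (4), each of the $m$ integrals has second moment at most $4d^2e^{-bk/2}$. ∎

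To control the posterior means we need a matrix inequality. Brazitikos [13, Lemma 2.1] proves a sharper discrete-time inequality of this kind and uses it for a similar purpose. We give a short proof of the form needed here.

**Lemma 13.** *Let $(M_s)_{0\le s\le t_*}$ be a measurable random family of matrices with $0\preceq M_s\preceq I$ and $\mathbb EM_s\preceq e^{-s/\kappa}I$. Let $Q=\int_0^{t_*}M_s\,ds$. For every fixed symmetric matrix $H$,*
$$\mathbb E\operatorname{tr}e^{H+Q/(4\kappa)}\le2\operatorname{tr}e^H.$$

*Proof.* For $u\in\mathbb R$, let $\Pi_{u,s}$ be the spectral projection of $H$ for the interval $[u-s/(2\kappa),\infty)$. Then
$$M_s\preceq2\Pi_{u,s}M_s\Pi_{u,s}+2(I-\Pi_{u,s}),\qquad\int_0^\infty(I-\Pi_{u,s})\,ds=2\kappa(uI-H)_+ .$$
It follows that
$$H+\frac Q{4\kappa}-uI\preceq(H-uI)_++\frac1{2\kappa}\int_0^{t_*}\Pi_{u,s}M_s\Pi_{u,s}\,ds.$$
The right side is positive semidefinite, so
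$$\mathbb E\operatorname{tr}\Big(H+\frac Q{4\kappa}-uI\Big)_+\le\operatorname{tr}(H-uI)_++\frac1{2\kappa}\int_0^\infty e^{-s/\kappa}\operatorname{tr}\Pi_{u,s}\,ds.$$
Multiply by $e^u$ and integrate over $u$. The claim follows from $\int e^u(x-u)_+\,du=e^x$ and $\int e^u\operatorname{tr}\Pi_{u,s}\,du=e^{s/(2\kappa)}\operatorname{tr}e^H$. ∎

**Lemma 14.** *There are independent copies $Y_1,\dots,Y_\ell$ of $Y$ and standard Gaussian vectors $Z^+,Z^-$, on a common probability space, such that*
$$\Big\|\sum_ia(Y_i)+L(Z^++Z^-)\Big\|_{L^2}\le3\sqrt\kappa\,\ell d\,e^{-\ell/2}.$$

*Proof.* The density $e^{-\Phi}$ of $Y$ is smooth, and $\nabla^2\Phi=I-A_1$ lies between $0$ and $I$. Its Poincaré constant is at most $2\kappa$. Let $P_s$ be the semigroup of the Langevin diffusion $dy_t=-\nabla\Phi(y_t)\,dt+\sqrt2\,dB_t$, and let $J_s$ be the Jacobian of $P_sa$.

Since $\Phi$ is convex, two solutions driven by the same noise do not move apart. As $a$ is $1$-Lipschitz, this gives $\|J_s\|\le1$. The spectral gap makes both variances and Dirichlet energies decay at least as fast as $e^{-s/\kappa}$. Applying this to the functions $\langle v,a\rangle$ gives
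$$\mathbb E|P_sa(Y)|^2\le de^{-s/\kappa},\qquad\mathbb E\,J_s(Y)J_s(Y)^\top\preceq e^{-s/\kappa}I.$$

Run $\ell$ independent stationary diffusions $y^i$ up to time $t_*=\kappa\ell$, and put $Y_i=y^i_{t_*}$. By Itô's formula,
$$\sum_ia(Y_i)=\sum_iP_{t_*}a(y^i_0)+\mathcal M_{t_*},\qquad\mathcal M_t=\sqrt2\sum_i\int_0^tJ_{t_*-r}(y^i_r)\,dB^i_r.$$
The first term on the right has second moment at most $\ell de^{-\ell}$.

The quadratic variation matrix is $[\mathcal M]_{t_*}=2\sum_iQ_i$, where the $Q_i$ are independent and satisfy the hypotheses of Lemma 13. Applying that lemma $\ell$ times gives $\mathbb E\operatorname{tr}\exp(\sum_iQ_i/(4\kappa))\le2^\ell d$. Since $4L^2=16\kappa\ell$, Markov's inequality yields
$$\mathbb P\big(\|[\mathcal M]_{t_*}\|\ge4L^2\big)\le2^\ell de^{-2\ell}\le de^{-\ell}.$$
Let $\tau$ be the first time at which $\|[\mathcal M]_t\|=4L^2$, or $t_*$ if there is none. As $\operatorname{tr}[\mathcal M]_{t_*}\le2\ell t_*d$, we obtain
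$$\mathbb E|\mathcal M_{t_*}-\mathcal M_\tau|^2\le2\kappa\ell^2d^2e^{-\ell}.$$

We now complete the stopped martingale to a Gaussian, as in [23]. With $G$ an independent standard Gaussian, set
$$Z^\pm=-\frac1{2L}\Big(\mathcal M_\tau\pm\big(4L^2I-[\mathcal M]_\tau\big)^{1/2}G\Big).$$
Integrating out $G$ gives
$$\mathbb Ee^{2\mathrm iL\langle v,Z^\pm\rangle}=e^{-2L^2|v|^2}\,\mathbb E\exp\Big(-\mathrm i\langle v,\mathcal M_\tau\rangle+\tfrac12v^\top[\mathcal M]_\tau v\Big)=e^{-2L^2|v|^2},$$
because the last expectation is that of a bounded martingale started at $1$. So both $Z^\pm$ are standard Gaussian, and $L(Z^++Z^-)=-\mathcal M_\tau$. The two error bounds above prove the lemma. ∎

*Proof of Theorem 4.* We use four blocks $\mathbf Y^1,\dots,\mathbf Y^4$, each consisting of $mk$ copies of $Y$. Draw
$$(\mathbf Y^1,\mathbf Y^2,Z^3,Z^4)\qquad\text{and}\qquad(\mathbf Y^3,\mathbf Y^4,Z^1,Z^2)$$
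independently from the joint law in Lemma 14. For each $j$, the vectors $Z^j$ and $\mathbf Y^j$ come from different draws and are therefore independent. We may thus draw a block $\mathbf X^j$ from the conditional law in Lemma 12, given $(\mathbf Y^j,Z^j)$.

This produces $n=4mk$ vectors $X_i$ with law $\nu$. Let $S$ be their sum. Adding the four error terms from Lemma 12 and the two from Lemma 14 gives exactly $S$. Hence
$$\frac{\|S\|_{L^2}}n\le2de^{-bk/4}+3\sqrt\kappa\,de^{-mk}\le3de^{-bk/4}=:\delta.$$

It remains to make the cancellation exact. Let $G_1,\dots,G_n$ be new independent standard Gaussians with average $\bar G$, and set
$$X_i'=X_i-\frac Sn+r\sqrt{\frac n{n-1}}\,(G_i-\bar G),\qquad r=\sqrt{\delta/d}.$$
These vectors sum to zero. Each has the law of $X_i-S/n+rG$, with $G$ an independent standard Gaussian. Removing the shift $S/n$ changes this law by at most $\delta/r$ in total variation. Removing $rG$ then changes it by $O(dr)$, by (F3). So the law of $X_i'$ is within $O(de^{-bk/8})$ of $\nu$.

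By maximal coupling, replace each $X_i'$ with a vector whose law is exactly $\nu$. The probability that any of them changes is $O(\kappa^2kd\,e^{-bk/8})$. This is at most $\varepsilon$ for some $k=O(\kappa\log(\kappa d/\varepsilon))$, and then $n=O(\kappa^3\log(\kappa d/\varepsilon))$. ∎

## B Proofs for Section 4

Take $\sigma$ as the origin. Validity is an open condition. It depends only on the directions of the points, and it is preserved by invertible linear maps. We follow a familiar scheme for hypergraph matchings (see, e.g., [24]): cover almost everything, then correct the remainder using a lattice.

**Lemma 15.** *Let $\lambda$ be a groupable probability measure with a density, and let $\varepsilon>0$. Almost surely, for all large $M$, disjoint valid groups cover all but $\varepsilon M$ of the first $M$ points of an i.i.d. sample from $\lambda$.*

*Proof.* Normalize the measure in Definition 5 and permute its coordinates at random. This gives $X_1,\dots,X_C$ with law $\lambda$, and measurably chosen convex weights $w_j$ with $\sum_jw_jX_j=0$. For $0<t<1$ and independent standard Gaussians $G_j$, put
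$$X_j'=X_j+t\Big(G_j-\sum_hw_hG_h\Big),\qquad X_j^t=X_j'-\frac tC\sum_hX_h'.$$
The tuple $(X^t_j)$ is a translate of $(X_j+tG_j)$, so it is almost surely affinely independent. It satisfies $\sum_j((1-t)w_j+t/C)X_j^t=0$, so it is valid. Also $X^t_j\to X_j$ as $t\to0$.

Let $R=I+r\mathsf G$, where $\mathsf G$ is an independent matrix of i.i.d. standard Gaussians. The tuple $(RX^t_j)$ is almost surely valid. For $x\ne0$, the law $\mathcal N(x,r^2|x|^2I)$ of $Rx$ is continuous in $x$ in total variation. So the law of $RX_j^t$ tends in total variation to that of $RX_j$ as $t\to0$. The latter tends to $\lambda$ as $r\to0$, because invertible linear maps act continuously on $L^1$.

Fix $\eta\in(0,1)$. By maximal coupling, there is a tuple with marginals exactly $\lambda$ that is valid with probability greater than $1-\eta$. Since validity is open, a fine enough grid has finitely many products of $C$ cubes that consist only of valid tuples and have total probability greater than $1-\eta$.

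For each such product, of probability $q$, form $\lfloor(1-\eta)qM/C\rfloor$ groups from sample points in its cubes. This requires at most $(1-\eta)M\lambda(Q)$ points from any cube $Q$. By the strong law of large numbers, they are available for large $M$. The groups cover at least $(1-\eta)^2M-O(1)$ points, which suffices for $\eta<\varepsilon/2$. ∎

*Proof of Theorem 6.* Choose $\delta>0$ so that unit vectors within $3\delta$ of the respective vertices of a regular simplex inscribed in the unit sphere always form a valid group. Split the sphere into finitely many Borel cells of positive area and diameter at most $\delta$. Let $\omega$ be the vector of their normalized areas. The *count vector* of a set of points records how many of their directions lie in each cell.

Rotate a regular inscribed simplex uniformly at random. Then replace each vertex independently by a uniform point in the cap of radius $2\delta$ around it. Let $p_z$ be the probability that the resulting count vector is $z$, and call $z$ a *pattern* if $p_z>0$. Any group whose count vector is a pattern is valid. Each perturbed vertex is uniform on the sphere, so $\sum_zp_zz=C\omega$.

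We claim that the patterns generate the lattice $\Lambda$ of integer vectors whose sum is divisible by $C$. Suppose the closures of two cells share a point. With positive probability, the first unperturbed vertex is within $\delta$ of that point, and then its cap contains both cells. So there are two patterns that differ by moving one point between these cells. The sphere is connected because $d\ge2$. Hence every difference of two coordinate vectors is an integer combination of patterns. Each pattern has sum $C$, which proves the claim. Fixing a basis of $\Lambda$, we obtain a constant $A$ such that every $y\in\Lambda$ is an integer combination of patterns with coefficients at most $A\|y\|_1$ in absolute value.

Choose $0<\varepsilon<\beta/8$ with $3A\varepsilon<\beta p_z$ for every pattern $z$. Generate each proportion from $U$ with probability $\beta$, and from $\lambda/(1-\beta)$ otherwise. Lemma 15 groups all but $\varepsilon N$ of the points of the second kind.

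Let $y\in\Lambda$ be the count vector of all the points still ungrouped. By the strong law, for large $N$,
$$\Big\|y-\sum_z\lfloor\beta Np_z\rfloor z\Big\|_1\le3\varepsilon N.$$
The difference lies in $\Lambda$, so it is a combination of patterns with coefficients at most $3A\varepsilon N$ in absolute value. Hence $y$ is a *nonnegative* integer combination of patterns. This partitions the remaining points into valid groups.

The last step creates at least $\beta N/2$ groups. At most $\varepsilon N$ of them contain a point of the second kind. For a small fixed $r_0>0$ and large $N$, at most $\varepsilon N$ of them contain a point within $r_0$ of the origin. At least $\beta N/4$ groups remain. Their directions are within $3\delta$ of a regular simplex, and their points lie in a fixed closed annulus. Such groups form a compact set of valid tuples, on which the continuous function $\|T^{-1}\|_1$ is bounded. ∎

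## C Proofs for Section 5

### C.1 Proof of Theorem 7

Take $\sigma$ as the origin, and let $D=D_\mu(\sigma)$ and $K=8K_0$. By Lemma 3, the measure $\nu=\mu(\cdot\mid H)$ is log-concave and centered, and $\mu\ge D\nu$. Apply Theorem 4 to $\nu$ with $\varepsilon=1/2$. It gives
$$n\le K_0\log(2d)\le2K_0\log C\le DC/4.$$
Let $\pi_0$ be the law of the $n$-tuple, conditioned on its sum being zero. Each marginal of $\pi_0$ is at most $2\nu$.

Since $D>0$, the origin is interior to the support of $\mu$, and the density is bounded below near it. So we can write $\mu=\beta U+\lambda$ with $\beta>0$ and $\lambda\ge\mu/2$.

Put $q=(1-\beta)/C$, and let $\lambda_0$ be the sum of the marginals of $q\pi_0$. Then
$$\lambda_0\le\frac{2n}C\,\nu\le\frac D2\,\nu\le\lambda.$$
The measure $\lambda-\lambda_0$ has mass $q(C-n)$. Let $\rho$ be its normalization. The marginals of $q\,\pi_0\otimes\rho^{\otimes(C-n)}$ sum to $\lambda$, and its first $n$ coordinates already have the origin in their convex hull. Thus $\lambda$ is groupable, and Theorem 6 applies. ∎

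### C.2 Proof of Proposition 8

Take $\sigma$ as the origin and fix a small $\eta>0$. Choose $M>d/\eta$ points near the origin such that any $d$ are linearly independent and every halfspace through the origin contains at least $(1/2-\eta)M$ of them. A large sample from a small centered ball has these properties.

Surround the points by disjoint balls. Make the balls so small that the convex hull of any $d$ of them misses the origin, and no hyperplane through the origin meets $d$ of them. Spread mass $1-1/C$ evenly over the balls, and add mass $1/C$ to the first. The origin then has depth at least $(1-1/C)(1/2-2\eta)$.

A valid group must meet $C$ different balls, so it contains at most one point of the first. That ball has mass greater than $1/C$. Almost surely, it contains more than $N$ of the $NC$ points for all large $N$. ∎

### C.3 Proof of Theorem 9

Write $\gamma=E/\sum_cE_c$, where $E_1,\dots,E_C$ are independent standard exponentials.

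*The depth.* We use exponential tilting. Put $x_c=C\sigma(c)$ and $s=|x-\mathbf 1|$. The halfspaces with $\sigma$ on their boundary are the sets $\{\langle v,\gamma\rangle\ge0\}$ with $v\ne0$ and $\langle v,\sigma\rangle=0$. Rescaling the $c$-th variable of integration by $x_c$ gives
$$\mathbb P(\langle v,E\rangle\ge0)=\Big(\prod_cx_c\Big)\,\mathbb E\big[e^{-Z}\mathbb 1_{W\ge0}\big],$$
where $Z=\sum_c(x_c-1)E_c$ and $W=\sum_cv_cx_cE_c$. Both have mean zero, and $\operatorname{Var}Z=s^2$.

For the upper bound we may assume $s>0$. Choose $v_c=1-1/x_c$, so that $W=Z$. By (F1), the expectation is at most $\min(1,1/s)\le2/(1+s)$.

For the lower bound, fix any $v$. Project $E-\mathbf 1$ orthogonally onto a plane containing the coefficient vectors of $Z$ and $W$. The projection is isotropic and log-concave, and $Z$ and $W$ are linear functions of it. The part of the disc of radius $1/9$ on which $|Z|\le1$ has area at least a universal constant times $1/(1+s)$. This set is centrally symmetric, so $W\ge0$ on at least half of it. By (F1), the expectation is at least a universal constant times $1/(1+s)$.

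Thus $D_\mu(\sigma)\asymp\Psi(\sigma)$, and part 1 follows from Theorem 7.

*Inadmissibility.* Suppose a function $h\ge0$ sums to at least $1$ over every valid group. A valid partition then forces $\sum_{j\le NC}h(\gamma_j)\ge N$. By the strong law, $\sigma$ is inadmissible whenever $\int h\,d\mu<1/C$.

Call $\gamma$ *flat* if $\gamma(c)/\sigma(c)<\frac18\log C$ for every $c$. At least $C/2$ classes have $\sigma(c)\le2/C$. If one of these has $E_c\ge\frac12\log C$, and $\sum_cE_c\le2C$, then $\gamma$ is not flat. Hence
$$\mu(\text{flat})\le e^{-\sqrt C/2}+(2/e)^C,$$
which is at most $1/(2C)$ once $C$ exceeds a universal $C_1$.

In a valid group, $\sigma=\sum_j\alpha(j)\gamma_j$, so $\alpha(j)\gamma_j(c)\le\sigma(c)$ for all $j$ and $c$. If no member is flat, then $\alpha(j)\le8/\log C$ for every $j$. With $\phi$ from Lemma 3,
$$1=\phi(\sigma)=\sum_j\alpha(j)\phi(\gamma_j)\le\frac8{\log C}\sum_j\phi_+(\gamma_j).$$
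We may therefore take $h=\mathbb 1_{\text{flat}}+8\phi_+/\log C$. For $C>C_1$,
$$\int h\,d\mu\le\frac1{2C}+\frac{8eD_\mu(\sigma)}{\log C},$$
which is less than $1/C$ when $D_\mu(\sigma)<(\log C)/(16eC)$.

For $C\le C_1$, let $h$ be the indicator of a closed halfspace containing $\sigma$. This gives inadmissibility when $D_\mu(\sigma)<1/C$. Part 2 follows for a small enough $c_1$. ∎

### C.4 Proof of Proposition 10

Write $\mu=\beta U+\lambda$ with $0<\beta<1$ and $\lambda\geq0$. The cyclic shift is an isometry fixing $\sigma$, so it preserves $U$ and hence $\lambda$. The $C$ shifts of any point of $\Delta^C$ average to $\sigma$. Pushing $\lambda/C$ forward to the tuple of shifts shows that $\lambda$ is groupable, and Theorem 6 applies. ∎

### C.5 Proof of Corollary 11

Proposition 6 of [1] states that $\mathcal E_i(f)\ge\mathcal E(f)^2/(2\|T_i^{-1}\|_1^2)$. In both settings the partition comes from Theorem 6. Averaging over the groups gives
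$$\frac1N\sum_{i=1}^N\mathcal E_i(f)\ge\frac{\beta}{8B^2}\,\mathcal E(f)^2,$$
so we may take $B'=B\sqrt{8/\beta}$. ∎
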